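# A smoothness hierarchy for recovering the odds ratio from selection bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical criteria of Bareinboim and Pearl (2012) and Chen and Pearl (2013) recover the odds ratio from selection-biased data by stratification. This paper asks how smooth an estimand can be when stratification fails. We consider positive distributions of binary measured variables, and allow unmeasured variables. For every $k\ge3$ we construct a graph, rejected by both criteria, in which the odds ratio is recoverable and its smoothest estimand has Hölder order exactly $(k+1)/2$. Thus for every $r\ge1$ some graph has a $C^r$ estimand and no $C^{r+1}$ estimand. For treatments without parents, the construction is optimal up to a constant factor: on $N$ nodes, a $C^N$ estimand exists only if stratification succeeds. In our graphs, the smallest worst-case bias of a root-$n$ estimator decays polynomially, with exponent between $(k+1)/4$ and $(k+1)/2$.

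## 1 INTRODUCTION

When units enter a sample preferentially, the first question is whether the quantity of interest is still determined by the data. In graphical models a positive answer usually comes with a formula, built from sums, products and quotients of observed probabilities. Such a formula is infinitely differentiable at every positive distribution.

The odds ratio (OR) between a treatment $X$ and an outcome $Y$ is the classical example. Bareinboim and Pearl (2012) gave a recursive condition under which it equals the OR within a stratum of the selected sample. Chen and Pearl (2013) replaced the recursion by a test on paths. Both conditions were stated to be necessary as well as sufficient for recovery. This would leave two kinds of graphs: those in which the OR is a ratio of cell probabilities, and those in which it is not determined.

We show that infinitely many kinds lie in between. We first construct graphs $G_k$ with unmeasured variables in which the OR is recoverable although both conditions fail. We then find the exact smoothness of the best estimand in $G_k$, which is $(k+1)/2$ (Theorem 1). Hence no fixed number of derivatives makes stratification necessary. Next we show that, when $X$ has no parents, a number of derivatives equal to the number of nodes does make it necessary (Theorem 2). Finally we bound the bias of estimators in $G_k$ from both sides (Theorem 3).

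Throughout, $G$ is a directed acyclic graph (DAG) with an edge $X\to Y$ and a childless selection node $S$. Every other node is measured or unmeasured, and $X,Y$ are measured. Measured variables take the values $\pm1$, and unmeasured variables have arbitrary finite domains. The set $\mathrm{An}(W)$ consists of $W$ and its ancestors, and $\mathbf 1$ is the all-ones vector.

## 2 BACKGROUND

This section defines estimands and their smoothness, and reviews earlier results.

### 2.1 The Odds Ratio and Its Estimands

**Definition 1.** *(Model)* A *model* of $G$ is a distribution $P$ that factorizes according to $G$ and has $P(\mathbf o,S=1)>0$ for every value $\mathbf o$ of the measured variables. Its *selected law* is $p(\mathbf o)=P(\mathbf o\mid S=1)$.

The odds ratio of a $2\times2$ table $F$ is $F(1,1)F(-1,-1)/\big(F(1,-1)F(-1,1)\big)$. Our target $OR(Y,X)$ is the odds ratio of $P(x,y)$. Let $\Delta$ be the open simplex of positive distributions of the measured variables.

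**Definition 2.** *(Estimand)* An *estimand* is a function $\Phi:\Delta\to\mathbb R$ such that $\Phi(p)=OR(Y,X)$ for every model with selected law $p$. The OR is *G-recoverable* if an estimand exists.

An estimand is defined on all of $\Delta$ because empirical distributions need not obey the constraints of the graph. Its values away from the selected laws are free, and we may choose them to make it as smooth as possible.

**Definition 3.** *(Order)* Write $\alpha=r+\beta$ with $r\ge0$ an integer and $0<\beta\le1$. A function has *order* $\alpha$ if it is $C^r$ and its derivatives of order $r$ are locally Hölder continuous with exponent $\beta$.

### 2.2 Previous Work

Recovery by stratification rests on the following fact (Didelez et al., 2010; see also Whittemore, 1978).

**Lemma 1.** *(Collapsibility)* If $X\perp\!\!\!\perp T\mid Y,\mathbf Z$ or $Y\perp\!\!\!\perp T\mid X,\mathbf Z$, then $OR(Y,X\mid T,\mathbf Z)=OR(Y,X\mid\mathbf Z)$.

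Following Bareinboim and Pearl (2012), call a sequence $\mathbf Z$ of measured variables *admissible* if each term $T$ of $(\mathbf Z,S)$ satisfies one of these conditions as a d-separation, given the earlier terms. Then $OR(Y,X)=OR(Y,X\mid\mathbf Z,S=1)$, which is a rational estimand.

Chen and Pearl (2013) express their criterion through *drains*, the paths between $X$ and $Y$ that have colliders, all of them in $\mathrm{An}(S)$. Their test requires, among other things, that measured variables block every drain. Subsection 3.1 shows that, for positive distributions with unmeasured variables, neither criterion is necessary for recovery. Our proofs do not use the necessity claims of these papers.

Graphical recovery results for conditional distributions and causal effects also produce sums, products and quotients (Bareinboim et al., 2014; Correa et al., 2019). The closest work of a different kind is that of Evans and Didelez (2015). They undo selection by solving the polynomial equations that independence imposes, and obtain generic identification. We use such equations too, but we must cover the distributions at which they degenerate. We also use the idea of dividing out a conditional probability to expose a hidden factorization (Verma and Pearl, 1990; Tian and Pearl, 2002).

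Identified parameters that are discontinuous or nondifferentiable are well known (Hirano and Porter, 2012; Maclaren and Nicholson, 2019). We know of no earlier graphical recovery problem that has a $C^1$ estimand but no $C^\infty$ estimand.

## 3 A HIERARCHY OF ODDS RATIO ESTIMANDS

We first define the graphs and explain why the OR is recoverable in them. We then state their exact order, and the limit on all such constructions.

### 3.1 Recovery Through an Unblocked Drain

**Definition 4.** *(The Graph $G_k$)* The measured nodes are $X,Y,V_1,\dots,V_k,D_1,\dots,D_k,E$, and the unmeasured nodes are $U_1,\dots,U_{k-1}$. Put $U_0=X$ and $U_k=Y$. The edges are $X\to Y$, $E\to S$ and, for $1\le i\le k$,
$$U_{i-1}\to V_i\leftarrow U_i,\qquad V_i\to D_i\to E .$$

```
  X ---------------------------> Y
   \        U1        U2        /
    \      /  \      /  \      /
     v    v    v    v    v    v
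       V1        V2        V3
       |         |         |
       v         v         v
       D1        D2        D3
       |         |         |
       |         v         |
       +-------> E <-------+
                 |
                 v
                 S
```

Figure 1: The graph $G_3$, with $U_1$ and $U_2$ unmeasured.

The graph has $3k+3$ nodes. The path $X\to V_1\leftarrow U_1\to\cdots\to V_k\leftarrow Y$ is a drain that no measured set blocks given $S$, so the test of Chen and Pearl rejects $G_k$. However, the drain can be cut at any one of its colliders by reweighting.

**Lemma 2.** *(One Correct Weight)* Let $P$ be a model of $G_k$ with selected law $p$. For complex-valued functions $\omega_1,\dots,\omega_k$, put
$$F(x,y)=\sum_{\mathbf v}p(x,y,\mathbf v,\mathbf D=\mathbf 1)\prod_j\omega_j(v_j).$$
Suppose that $F$ has no zero entry, and that $\omega_i(v)P(D_i=1\mid V_i=v)$ is constant in $v$ for at least one $i$. Then the odds ratio of $F$ is $OR(Y,X)$.

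*Proof.* Up to a constant factor, $p(x,y,\mathbf v,\mathbf D=\mathbf 1)$ equals
$$P(x,y)\sum_{u_1,\dots,u_{k-1}}\ \prod_{j=1}^{k-1}P(u_j)\prod_{j=1}^kP(v_j\mid u_{j-1},u_j)\,P(D_j=1\mid v_j).$$
After weighting, the sum over $v_i$ removes $P(v_i\mid u_{i-1},u_i)$. Inside the sum, this is the only factor that joins $u_0,\dots,u_{i-1}$ to $u_i,\dots,u_k$. So $F(x,y)=P(x,y)\varphi(x)\psi(y)$, and $\varphi,\psi$ cancel from the odds ratio. □

It follows that the OR is G-recoverable in $G_k$ for $k\ge2$. Let two models $P,P'$ have the same selected law. Take $\omega_1(v)=1/P(D_1=1\mid v)$, $\omega_2(v)=1/P'(D_2=1\mid v)$, and all other weights equal to 1. The odds ratio of this one table equals the OR of both models.

### 3.2 The Exact Order

**Theorem 1.** *Let $k\ge3$. In $G_k$, the OR has an estimand of order $(k+1)/2$ and no estimand of larger order. If $k$ is odd, it has no $C^{(k+1)/2}$ estimand.*

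*Proof.* See Appendix. □

In particular, $G_k$ has no admissible sequence, and no formula that is smooth on $\Delta$ recovers its OR. For every $r\ge1$, the graph $G_{2r+1}$ has a $C^r$ estimand and no $C^{r+1}$ estimand.

The exponent can be understood as follows. Since $E$ is binary, the correct weights depend on a single unknown number $t$. Suppose that the dependence of $E$ on each $D_i$, and the interaction along the drain, have size $\delta$. A wrong value of $t$ puts an error of size $\delta$ in each weight. By Lemma 2 these errors multiply, and together with the interaction they move the OR by $\delta^{k+1}$. The data reveal $t$ only through terms of size $\delta^2$. So an estimand must vary by $\delta^{k+1}$ over a distance of $\delta^2$.

The main obstacle in the proof is that the equation for $t$ is quadratic and may have two plausible roots. Choosing between them could destroy smoothness. We instead build a symmetric expression in the two roots that is correct whenever either one is.

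### 3.3 The Limit of the Hierarchy

**Theorem 2.** *Let $G$ have $N$ nodes, and let $X$ have no parents. If the OR has a $C^N$ estimand, then $G$ has an admissible sequence.*

*Proof.* See Appendix. □

Consider the DAGs on $N\ge12$ nodes in which $X$ has no parents and no admissible sequence exists. By Theorem 2, none has an estimand of order above $N$. By Theorem 1, after adding isolated unmeasured nodes, one has an estimand of order $\lfloor N/3\rfloor/2$. The greatest smoothness attainable without stratification is therefore $\Theta(N)$ in this class.

## 4 ESTIMATORS

Smoothness governs how much bias can be removed from an estimator. Let $\mathcal P_k$ be the models of $G_k$ whose selected law has all cell probabilities at least $8^{-k-2}$. Let $T_n$ be an estimator based on $n$ independent selected records. Call $(T_n)$ *root-$n$* if its mean squared error for the OR is $O(1/n)$, uniformly over $\mathcal P_k$.

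**Theorem 3.** *Fix $k\ge3$. Some root-$n$ sequence has worst-case bias $O(n^{-(k+1)/4})$ over $\mathcal P_k$. Every root-$n$ sequence has worst-case bias $\Omega(n^{-(k+1)/2})$ over $\mathcal P_k$.*

*Proof.* See Appendix. □

When an admissible sequence exists, the same construction gives bias $O(n^{-m})$ for any prescribed $m$, uniformly on compact subsets of $\Delta$. In $G_k$, selection leaves a polynomial bias that no root-$n$ estimator removes.

## 5 CONCLUSION

With binary measured variables and positive distributions, recovery of the OR has infinitely many levels of smoothness below stratification. Each of the orders $2,\frac52,3,\dots$ is the exact order of some graph. For treatments without parents, the linear growth of the order with the size of the graph is the best possible. We have not removed the assumption on $X$ from Theorem 2, nor closed the gap between the exponents in Theorem 3.

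## Appendix

Put $\alpha=(k+1)/2$. Derivatives, balls and complex neighborhoods in $p$ are taken within the hyperplane $\sum p=1$. We write $d\Phi(p)[h]$ for the derivative of $\Phi$ at $p$ in direction $h$.

### Theorem 1

**(Existence)**

For $I\subseteq\{1,\dots,k\}$, let $\mathbf v^I$ have entry $-1$ on $I$ and $1$ elsewhere. For $p\in\Delta$ define
$$w_I(p,t)=\frac{p(\mathbf v^\emptyset,\mathbf D=\mathbf 1)}{p(\mathbf v^I,\mathbf D=\mathbf 1)}\left(t\,\frac{p(\mathbf v^I,E=1)}{p(\mathbf v^\emptyset,E=1)}+(1-t)\frac{p(\mathbf v^I,E=-1)}{p(\mathbf v^\emptyset,E=-1)}\right).$$
Write $w_{\{i\}}=b_i(p)+a_i(p)t$. For $i\ne j$ put
$$q_{ij}(p,t)=w_{\{i\}}w_{\{j\}}-w_{\{i,j\}} .$$
This polynomial in $t$ has degree at most two, and its coefficient of $t^2$ is $a_ia_j$. Let $R(p,\mathbf z)$ be the odds ratio of the table in Lemma 2, with weights $\omega_i(1)=1$ and $\omega_i(-1)=b_i(p)+z_i$.

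**Lemma 3.** Let $P$ be a model of $G_k$ with selected law $p$, and put $t_P=P(E=1\mid\mathbf V=\mathbf 1)$. Then $q_{ij}(p,t_P)=0$. Moreover, wherever it is defined, $R(p,\mathbf z)=OR(Y,X)$ if $z_i=t_Pa_i(p)$ for some $i$.

*Proof.* The variable $S$ is independent of $\mathbf V$ given $\mathbf D$, and also given $E$. So $p$ may be replaced by $P$ in all three ratios in $w_I$. At $t=t_P$ the bracket equals $P(\mathbf v^I)/P(\mathbf v^\emptyset)$. Hence
$$w_I(p,t_P)=\frac{P(\mathbf D=\mathbf 1\mid\mathbf v^\emptyset)}{P(\mathbf D=\mathbf 1\mid\mathbf v^I)}=\prod_{i\in I}\frac{P(D_i=1\mid V_i=1)}{P(D_i=1\mid V_i=-1)} .$$
The first claim follows at once, and the second follows from Lemma 2. □

The next lemma is a standard patching argument in the manner of Whitney (1934).

**Lemma 4.** Let $\mathcal N\subset\mathbb R^d$ be bounded and $\sigma:\mathcal N\to[0,\infty)$ be Lipschitz. Let $\gamma:\mathcal N\to\mathbb R$ vanish where $\sigma$ does. Suppose there are $c,K>0$ with the following property. For each $p_0\in\mathcal N$ with $\sigma(p_0)>0$, some smooth function on the ball $B(p_0,c\sigma(p_0))$ agrees there with $\gamma$ on $\mathcal N$, and its derivatives of each order $j\le\lceil\alpha\rceil$ are bounded by $K\sigma(p_0)^{\alpha-j}$. Then $\gamma$ extends to a function of order $\alpha$ on $\mathbb R^d$.

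*Proof.* Extend $\sigma$ to a nonnegative $L$-Lipschitz function, and decrease $c$ so that $cL\le1/2$. The Vitali covering lemma gives points $p_i\in\mathcal N$, with $\sigma_i=\sigma(p_i)>0$, such that the balls $B(p_i,c\sigma_i/10)$ are disjoint and the balls $B(p_i,c\sigma_i/2)$ cover $\mathcal N\cap\{\sigma>0\}$. On $B(p_i,c\sigma_i)$ we have $\sigma_i/2\le\sigma\le3\sigma_i/2$. By comparing volumes, these larger balls have bounded overlap and are locally finite in $\{\sigma>0\}$.

Let $\chi_i$ be a rescaled bump function supported in $B(p_i,c\sigma_i)$ and equal to 1 on the ball of half the radius. Let $g_i$ be the given local function, and put
$$f=\sum_i g_i\,\chi_i\prod_{l<i}(1-\chi_l).$$
Then $f=\gamma$ on $\mathcal N$, and $f=0$ on $\{\sigma=0\}$. On $\{\sigma>0\}$, its derivatives of order $j\le\lceil\alpha\rceil$ are $O(\sigma^{\alpha-j})$.

Write $\alpha=r+\beta$ as in Definition 3. Since $\sigma$ is at most $L$ times the distance to its zero set, these bounds show that $f$ is $C^r$, with all derivatives through order $r$ vanishing on that set. If $|p-p'|\le\sigma(p)/(2L)$, the bound for $j=r+1$ shows that the $r$-th derivatives at $p$ and $p'$ differ by $O(|p-p'|^\beta)$. Otherwise $\sigma(p)$ and $\sigma(p')$ are both $O(|p-p'|)$, and the bound for $j=r$ gives the same conclusion. □

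Fix a closed ball $\mathcal B\subset\Delta$, and let $\mathcal N$ be the set of selected laws in it. Implied constants below depend only on $k$ and $\mathcal B$. By Subsection 3.1, the OR is a function $\rho(p)$ of the selected law. Define
$$\gamma(p)=R(p,\mathbf 0)-\rho(p),\qquad\tau(p)=\partial_{z_1}\cdots\partial_{z_k}R(p,\mathbf 0),$$
$$\sigma(p)=\max_{i\ne j}\|q_{ij}(p,\cdot)\|+|\tau(p)|\min_i|a_i(p)|,$$
where $\|\cdot\|$ is the largest absolute value of a coefficient. The function $\sigma$ is Lipschitz on $\mathcal B$. If $p\in\mathcal N$ and $\sigma(p)=0$, then $a_1(p)a_2(p)=0$, so $\gamma(p)=0$ by Lemma 3.

The weights $b_i+a_it$ are positive for $t\in[0,1]$. By compactness there is therefore an $\eta>0$ such that, for every $p_0\in\mathcal B$, the functions $a_i,b_i,R$ and the coefficients of $q_{ij}$ are holomorphic on the convex complex set
$$|p-p_0|<\eta,\qquad\mathrm{dist}\big(z_i,[0,a_i(p_0)]\big)<\eta\quad(1\le i\le k).\tag{1}$$
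Here $[0,a]$ is the segment between $0$ and $a$. We take $\eta$ small enough that the table $F$ has no zero entry on (1), and that derivatives of each fixed order are bounded there, uniformly in $p_0$.

Put $\Theta=\{t\in\mathbb C:\mathrm{dist}(t,[0,1])<\eta'\}$. Choose $0<\eta'<\eta$ so that $z_i=ta_i(p)$ satisfies (1) whenever $t\in\Theta$ and $|p-p_0|<\eta'$.

For the next two lemmas, fix $p_0\in\mathcal N$ with $\sigma_0=\sigma(p_0)>0$, and let $t_0=t_P$ for some model $P$ with selected law $p_0$. Let $\mathcal U$ be the complex ball $|p-p_0|<c\sigma_0$, where $0<c\le1$ and $c\max_{\mathcal B}\sigma<\eta'$. Write $\partial_{-i}=\prod_{j\ne i}\partial_{z_j}$.

**Lemma 5.** There is a holomorphic function $g(p,s,t)$ on $\mathcal U\times\Theta^2$, symmetric in $s$ and $t$, such that

1. $g=O(\sigma_0^\alpha)$;
2. if a model $P$ has selected law $p\in\mathcal U$ and $t_P\in\{s,t\}$, then $g(p,s,t)=\gamma(p)$.

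*Proof.* We first bound the mixed differences of $R$. Put $A_i=|a_i(p_0)|+\sigma_0$. The definition of $\sigma$ gives $A_iA_j=O(\sigma_0)$ for $i\ne j$, and $|\tau(p_0)|\min_iA_i=O(\sigma_0)$. Multiply the first bound over all pairs among $k-1\ge2$ indices. We obtain
$$\prod_{j\ne i}A_j=O(\sigma_0^{(k-1)/2}),\qquad\big(|\tau(p_0)|+\max_jA_j\big)\min_jA_j=O(\sigma_0).\tag{2}$$

Consider $p\in\mathcal U$ and $\mathbf z$ satisfying (1), with $z_j=O(A_j)$ for all $j$. By Lemma 3, $\partial_{-i}R(p_0,\mathbf z)$ vanishes at $z_i=t_0a_i(p_0)$. Its derivative in $z_i$ is $\tau(p_0)+O(\max_jA_j)$. Replacing $p_0$ by $p$ changes it by $O(\sigma_0)$. Thus
$$\partial_{-i}R(p,\mathbf z)=O\Big(\sigma_0+A_i\big(|\tau(p_0)|+\max_jA_j\big)\Big).$$
A mixed difference of $R(p,\cdot)$ at such points, taken once in each variable other than $z_i$, is an integral of $\partial_{-i}R$ over segments of lengths $O(A_j)$. By (2) it is
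$$O\Big(\sigma_0\prod_{j\ne i}A_j+\big(|\tau(p_0)|+\max_jA_j\big)\prod_jA_j\Big)=O(\sigma_0^\alpha).\tag{3}$$
A mixed difference in all $k$ variables is a difference of two of these, so it satisfies the same bound.

For disjoint sets $I,J$, let $\mathbf z^{I,J}$ have entries $sa_i(p)$ on $I$, $ta_j(p)$ on $J$, and $0$ elsewhere. Define a linear map $\Lambda$ on polynomials in $\xi,\zeta$ of degree at most $k$ by
$$\Lambda(\xi^l\zeta^m)=\text{the average of }R(p,\mathbf z^{I,J})\text{ over disjoint }I,J\text{ with }|I|=l,\ |J|=m .$$
By the binomial theorem, $\Lambda\big((1-\xi)^l(1-\zeta)^m\big)$ is the average, over the same pairs, of
$$\sum_{I'\subseteq I,\ J'\subseteq J}(-1)^{|I'|+|J'|}R(p,\mathbf z^{I',J'}).$$
This sum is a mixed difference in $l+m$ distinct variables. Now set
$$\Pi(\xi,\zeta)=\sum_{l+m\le k-2}(1-\xi)^l(1-\zeta)^m,\qquad g=\Lambda(1-\xi\zeta\,\Pi).$$
The function $g$ is holomorphic, and it is symmetric because $\Pi$ is.

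The polynomial $\Pi$ is the Taylor polynomial of $1/(\xi\zeta)$ at $(1,1)$ of degree $k-2$. So $1-\xi\zeta\Pi$ is a fixed linear combination of terms $(1-\xi)^l(1-\zeta)^m$ with $l+m\in\{k-1,k\}$. Claim 1 now follows from (3).

Every monomial of $\xi\zeta\Pi$ has $l,m\ge1$. If $t_P\in\{s,t\}$, Lemma 3 shows that $\Lambda$ maps each such monomial to $\rho(p)$. Their coefficients sum to $\Pi(1,1)=1$, so $g=R(p,\mathbf 0)-\rho(p)$. This is claim 2. □

**Lemma 6.** If $c$ is small enough, independently of $p_0$, there are a holomorphic function $H$ on $\mathcal U\times\Theta$ and a contour $\Gamma\subset\Theta$ around $[0,1]$ such that

1. for each $p\in\mathcal U$, the function $H(p,\cdot)$ has no zeros on $\Gamma$, and the number of its zeros inside $\Gamma$, with multiplicity, is a constant equal to 1 or 2;
2. $H(p,t_P)=0$ for every model $P$ with selected law $p\in\mathcal U$.

*Proof.* Let $\kappa\in(0,1/2]$ be a small constant, fixed in the first case below.

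Suppose that $\|q_{ij}(p_0,\cdot)\|<\kappa\sigma_0$ for all $i\ne j$. Let $l$ minimize $|a_l(p_0)|$. At $p_0$ we then have $|\tau a_l|\ge\sigma_0/2$ and $a_l^2\le\kappa\sigma_0$. Let $H(p,t)$ be $\partial_{-l}R(p,\mathbf z)$ evaluated at $z_l=ta_l(p)$ and $z_j=0$ for $j\ne l$. Claim 2 holds by Lemma 3. Integrating in $z_l$ gives
$$H(p_0,t)=(t-t_0)\big(\tau a_l+O(a_l^2)\big).$$
For small $\kappa$, the second factor has modulus at least $\sigma_0/4$. So $t_0$ is the only zero, and it is simple. Take $\Gamma=\{t:\mathrm{dist}(t,[0,1])=\eta'/2\}$.

Otherwise take $H=q_{ij}$, where $\|q_{ij}(p_0,\cdot)\|\ge\kappa\sigma_0$. Claim 2 again holds by Lemma 3. The polynomial $H(p_0,\cdot)$ has at most two roots, and $t_0$ is one of them. Consider the three curves at distances $\eta'/4$, $\eta'/2$ and $3\eta'/4$ from $[0,1]$. One of them stays at least $\eta'/8$ away from all the roots; call it $\Gamma$. For $t\in\Gamma$ and each root $t'$, the quotient $|t-t'|/(1+|t'|)$ is bounded below by a positive constant. Factoring the polynomial shows that $|H(p_0,t)|/\|H(p_0,\cdot)\|$ is bounded below as well.

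In both cases $|H(p_0,\cdot)|$ is at least a positive constant times $\sigma_0$ on $\Gamma$, while $H(p,t)-H(p_0,t)=O(c\sigma_0)$. For small $c$, claim 1 follows from Rouché's theorem. □

We can now construct the estimand.

*Proof.* Let $s(p),t(p)$ be the zeros in Lemma 6, with $s=t$ if there is only one. Put $\tilde g(p)=g(p,s(p),t(p))$.

We check that $\tilde g$ is holomorphic on $\mathcal U$. Integration over $\Gamma$ against $\partial_tH/(2\pi\sqrt{-1}\,H)$ sums a function over the zeros, and preserves holomorphy in $p$. With one zero, apply this to $g(p,t,t)$. With two zeros, that integral gives $g(p,s,s)+g(p,t,t)$, and the double integral of $g$ gives the same sum plus $2\tilde g(p)$.

By Lemmas 5 and 6, $\tilde g=\gamma$ at every selected law in $\mathcal U$, and $\tilde g=O(\sigma_0^\alpha)$ on $\mathcal U$. By Cauchy's estimates, its derivatives of order $j$ are $O(\sigma_0^{\alpha-j})$ on the ball of half the radius.

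Lemma 4 therefore extends $\gamma$ from $\mathcal N$ to a function $f$ of order $\alpha$. The function $R(\cdot,\mathbf 0)-f$ has order $\alpha$ on $\Delta$, and equals the OR at every selected law in $\mathcal B$. The interiors of such balls cover $\Delta$. A locally finite smooth partition of unity combines these functions into an estimand of order $\alpha$. □

**(Lower bound)**

Let $p_*=2^{-2k-3}\prod_i(1+d_iv_i/2)$ and $h_\lambda(\mathbf d)=\prod_i(1+\lambda d_i)$. Define
$$p_{\delta,\lambda}=p_*\cdot\Big(1+\delta xy\prod_i(v_i-\lambda/2)\Big)\Big(1+\delta e\,\frac{h_\lambda(\mathbf d)-1}{\lambda}\Big).\tag{4}$$
This is a polynomial in $\delta$ and $\lambda$. Its entries sum to 1, as one sees by summing first over $x$ and $e$.

**Lemma 7.** For small $\delta>0$ and $\theta\in[1/4,3/4]$, the array $p_{\delta,\theta\delta}$ is the selected law of a model of $G_k$ with $OR(Y,X)=1$. For $|s|<1$, the array $(1+sxy)p_*$ is the selected law of a model with $OR(Y,X)=(1+s)^2/(1-s)^2$.

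*Proof.* Put $\lambda=\theta\delta$. Let $X,Y,U_1,\dots,U_{k-1}$ be independent uniform signs, and set
$$P(v_i\mid u_{i-1},u_i)=\tfrac12(1+\lambda v_i/2)\big(1+\delta^{1/k}u_{i-1}u_i(v_i-\lambda/2)\big),$$
$$P(d_i\mid v_i)=\frac{(1+\lambda d_i)(1+d_iv_i/2)}{2(1+\lambda v_i/2)},$$
$$P(e\mid\mathbf d)=\frac{(1+\theta e)\big(1+e(h_\lambda(\mathbf d)-1)/\theta\big)}{2h_\lambda(\mathbf d)},\qquad P(S=1\mid e)=\frac1{8(1+\theta e)} .$$
The first three kernels sum to 1 and are positive for small $\delta$. In the product of all the kernels, the factors $1+\lambda v_i/2$, $1+\lambda d_i$ and $1+\theta e$ cancel. Averaging over $u_1,\dots,u_{k-1}$ leaves only the empty term and the full term of $\prod_i\big(1+\delta^{1/k}u_{i-1}u_i(v_i-\lambda/2)\big)$. This gives (4).

For the second claim, take $(1+sxy)p_*$ as the population law and select at random. □

Fix distinct $\theta_0,\dots,\theta_k\in[1/4,3/4]$. Let $[\,\cdot\,]_k$ denote the $k$-th divided difference in $\lambda$ at the nodes $\theta_j\delta$. The polynomial $(h_\lambda-1)/\lambda$ has degree $k-1$ in $\lambda$, so (4) gives
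$$[p_{\delta,\lambda}]_k=(-\tfrac12)^k\,\delta\,xy\,p_*+O(\delta^2).\tag{5}$$
We can now prove the lower bound.

*Proof.* Suppose that an estimand $\Phi$ has order greater than $\alpha$, or that $\alpha$ is an integer and $\Phi$ is $C^\alpha$. In either case its Taylor polynomial of degree $\lfloor\alpha\rfloor$ has bounded coefficients and remainder $o(|h|^\alpha)$ at increment $h$, uniformly over centers near $p_*$.

Expand at $p_{\delta,0}$. The increment $p_{\delta,\lambda}-p_{\delta,0}$ is $\delta\lambda$ times a polynomial with bounded coefficients, so it is $O(\delta^2)$ at the nodes. By Lemma 7, at each node,
$$1=\Phi(p_{\delta,0})+d\Phi(p_{\delta,0})[p_{\delta,\lambda}-p_{\delta,0}]+\delta^2Q_\delta(\lambda)+o(\delta^{k+1}),$$
where $Q_\delta$ is a polynomial of bounded degree with bounded coefficients.

Apply $[\,\cdot\,]_k$. The term with $Q_\delta$ contributes $O(\delta^2)$, and the remainder contributes $o(\delta)$. By (5),
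$$0=(-\tfrac12)^k\,\delta\;d\Phi(p_{\delta,0})[xy\,p_*]+o(\delta).$$
Hence $d\Phi(p_*)[xy\,p_*]=0$. But the second family in Lemma 7 shows that this derivative equals 4. □

### Theorem 2

We extend the cancellation in Lemma 7 to any tree. Let $\mathcal T$ be a subtree of $G$ that contains $S$ and in which every other node has exactly one outgoing edge. All nodes other than $S$ take the values $\pm1$, and we use the same letter for a node and its value.

For $v\in\mathcal T\setminus\{S\}$, let $m_v$ be the number of ancestors of $v$ in $\mathcal T$, counting $v$. Given parameters $M$ and $\lambda$, put
$$\mu_v=\lambda M^{m_v},\qquad h_v=\prod_{w\to v\text{ in }\mathcal T}(1+\mu_ww),\qquad f_v=1+v\,\frac{h_v-1}{\mu_v}.$$
Define $h_S$ by the same product. Off the tree, put $\mu_v=0$ and $h_v=f_v=1$. Since $m_v=1+\sum_{w\to v\text{ in }\mathcal T}m_w$, each $f_v-1$ is a polynomial in $\lambda$ with coefficients $O(1/M)$.

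**Lemma 8.** Let each $\beta_v$ be a function of the parents of $v$, with $|\beta_v|\le1/2$. For large $M$, and then for small $|\lambda|$, the kernels
$$P(v\mid\mathrm{pa}_v)=\frac{(1+\mu_vv)\big(f_v+\beta_v(v-\mu_v)\big)}{2h_v},\qquad P(S=1\mid\mathrm{pa}_S)=\frac{1+\beta_S}{4h_S}$$
define a model. Given $S=1$, the law of all other variables is proportional to
$$(1+\beta_S)\prod_{v\ne S}\big(f_v+\beta_v(v-\mu_v)\big).$$

*Proof.* Under the distribution $(1+\mu_vv)/2$, the mean of $f_v$ is $h_v$ and the mean of $v-\mu_v$ is 0. So the kernels sum to 1. They are positive for the stated parameters. Finally, $\prod_{v\ne S}(1+\mu_vv)=\prod_vh_v$. □

We now prove Theorem 2.

*Proof.* Let $\Phi$ be a $C^N$ estimand, extended to positive arrays by normalization. Put $\mathbf B=\mathrm{An}(Y)\setminus\{X,Y\}$. The proof has three steps.

*Step 1: no node of $\mathbf B$ has a directed path to $S$ that avoids $Y$.* Otherwise, let $w$ be the last such node in a topological order. This path and a directed path from $w$ to $Y$ share only $w$, and neither contains the parentless node $X$.

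Take the path to $S$ as $\mathcal T$. For each node $v$ after $w$ on the path to $Y$, let $\beta_v$ be half the value of its predecessor, multiplied by $x$ when $v=Y$. Let all other $\beta_v$ be zero. Since $\mathcal T$ is a path, no $f_v$ depends on $\lambda$. By Lemma 8, neither does the selected law. But
$$P(x,y)=\tfrac14\big(1+2^{-\ell}\mu_w\,xy\big),$$
where $\ell$ is the length of the path to $Y$. So the OR depends on $\lambda$, which contradicts the existence of $\Phi$.

*Step 2: no drain ends with an edge out of $Y$ and has only unmeasured non-colliders.* Suppose there is one. Both of its end edges point inward, so all of its interior nodes are in $\mathrm{An}(S)$.

No interior node is in $\mathbf B$. Indeed, the node next to $Y$ is a child of $Y$, so it lies outside $\mathrm{An}(Y)$. The node of $\mathbf B$ nearest to $Y$ on the drain would therefore have a child in $\mathrm{An}(S)\setminus\mathrm{An}(Y)$, contrary to Step 1.

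Choose $\mathcal T$ to contain all the colliders. Give each non-collider a second binary coordinate that carries a signal. Between $X$ and the first collider, the signal is a copy of $x$. Between $Y$ and the last collider, it is a copy of $y$. Between consecutive colliders, it is an independent uniform sign, drawn at the source of that segment and copied along it.

For each collider $v$, let $\beta_v$ be $\varepsilon_v$ times the product of the two signals it receives. Let all other $\beta_v$ be zero. Put $\varepsilon=\prod_v\varepsilon_v$, and let $\mathbf W$ be the set of colliders other than $S$. Averaging over the signals in Lemma 8 gives
$$\prod_{v\ne S}f_v+\varepsilon\,xy\prod_{v\in\mathbf W}(v-\mu_v)\prod_{v\notin\mathbf W\cup\{S\}}f_v .$$
Expand the middle product and average over the unmeasured variables. The selected law is then proportional to
$$Q(\lambda)+\varepsilon\sum_{J\subseteq\mathbf W}(-\lambda)^{|J|}M^{m_J}Q_J(\lambda),\qquad m_J=\sum_{v\in J}m_v .$$
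The arrays $Q$ and $Q_J$ are polynomials in $\lambda$, with coefficients bounded uniformly in $M$. As $M\to\infty$, we have $Q(0)\to1$ and $Q_{\mathbf W}(0)\to xy$.

The kernels of $\mathrm{An}(Y)$ do not involve the $\varepsilon_v$, so the OR does not depend on $\varepsilon$. Differentiating at $\varepsilon=0$ gives, for all small $\lambda$,
$$\sum_{J\subseteq\mathbf W}(-\lambda)^{|J|}M^{m_J}\,d\Phi(Q(\lambda))[Q_J(\lambda)]=0 .$$
Differentiate this $|\mathbf W|$ times at $\lambda=0$, which is allowed because $|\mathbf W|+1\le N$. Divide by $M^{m_{\mathbf W}}$ and let $M\to\infty$. Only the term $J=\mathbf W$ survives, so $d\Phi(1)[xy]=0$. But random selection from the population law proportional to $1+sxy$ shows that $d\Phi(1)[xy]=4$.

*Step 3: an admissible sequence exists.* Put $\mathbf A=\mathrm{An}(S)\setminus\mathrm{An}(Y)$. By Step 1, all parents of nodes in $\mathbf A$ lie in $\mathbf A\cup\{X,Y\}$. Let $G'$ be the graph on $\mathbf A$ that keeps only the edges out of unmeasured nodes. By Step 2, no connected component of $G'$ contains both a child of $X$ and a child of $Y$.

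List the measured nodes of $\mathbf A$ in topological order, followed by $S$. Let $T$ be a term of this list, and let $\mathbf Z'$ be the earlier terms. We use the pruning test for d-separation (Darwiche, 2009): two nodes are d-separated by a set if and only if they are disconnected after restricting to the ancestors of the two nodes and the set, and deleting the edges out of the set.

Among the ancestors of $\{X,Y,T\}\cup\mathbf Z'$, the node $T$ has no children, and every other measured node of $\mathbf A$ is in $\mathbf Z'$. Suppose the component of $T$ in $G'$ contains no child of $Y$. Then deleting the edges out of $\{X\}\cup\mathbf Z'$ disconnects $T$ from $Y$, so $Y\perp\!\!\!\perp T\mid X,\mathbf Z'$. Otherwise the component contains no child of $X$, and in the same way $X\perp\!\!\!\perp T\mid Y,\mathbf Z'$. □

### Theorem 3

The upper bound uses Taylor correction with sample splitting, a known device (see Ibragimov et al., 1987). The lower bound expands the likelihood ratio, as in Bhattacharyya (1946).

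*Proof.* Take an estimand $\Phi$ of order $\alpha=r+\beta$ from Theorem 1. Multiply it by a smooth cutoff with compact support in $\Delta$, equal to 1 where all cells are at least $8^{-k-2}$, and extend it by zero. Split the sample into $r+1$ parts of nearly equal size, with empirical laws $\hat p_0,\dots,\hat p_r$. Put
$$T_n=\sum_{j=0}^r\frac1{j!}\,d^j\Phi(\hat p_0)[\hat p_1-\hat p_0,\dots,\hat p_j-\hat p_0].$$
The derivatives are bounded, so the mean squared error is $O(1/n)$. Given $\hat p_0$, the mean of $T_n$ is the Taylor polynomial of $\Phi$ at $\hat p_0$, evaluated at $p$. The bias is therefore $O(\mathbb E|\hat p_0-p|^\alpha)=O(n^{-\alpha/2})$.

Now let $(T_n)$ be any root-$n$ sequence, with worst-case bias $b_n$. Put $\Phi_n(p)=\mathbb E_pT_n$, which is a polynomial in $p$. For a complex array $h$ with sum zero, write $\|h\|^2=\sum|h|^2/p_*$. Then
$$\Phi_n(p_*+h)=\mathbb E_{p_*}\Big[T_n\prod_{j=1}^n\big(1+h(\mathbf O_j)/p_*(\mathbf O_j)\big)\Big],$$
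where $\mathbf O_1,\dots,\mathbf O_n$ are the records.

The part of the product that is linear in $h$ has mean zero and squared $L^2$ norm $n\|h\|^2$. The part of higher degree has mean zero and squared norm $(1+\|h\|^2)^n-1-n\|h\|^2$. This is at most $n^2\|h\|^4$ when $n\|h\|^2\le1$. Since $T_n$ has variance $O(1/n)$ under $p_*$, the Cauchy–Schwarz inequality gives, in that range,
$$\Phi_n(p_*+h)=\Phi_n(p_*)+L_n(h)+O(\sqrt n\,\|h\|^2),\tag{6}$$
where $L_n$ is linear and has norm $O(1)$.

Put $\delta=c/\sqrt n$ for a small constant $c>0$. For large $n$, the models of Lemma 7 with this $\delta$, and with $s=\delta$, belong to $\mathcal P_k$. Taking $h=\delta xy\,p_*$ in (6) gives
$$L_n(xy\,p_*)=4+O(c+b_n/\delta).$$

Next take $h=p_{\delta,\lambda}-p_*$ with complex $|\lambda|\le1$. The remainder in (6) is holomorphic in $\lambda$ and is $O(c\delta)$. By Cauchy's estimates, so is its $k$-th divided difference at the nodes $\theta_j\delta$. At those nodes the OR is 1, so $[\Phi_n(p_{\delta,\lambda})]_k=O(b_n/\delta^k)$. With (5), this gives
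$$L_n(xy\,p_*)=O(c+b_n/\delta^{k+1}).$$

The implied constants do not depend on $c$ or $n$. For small $c$, the last two displays force $b_n=\Omega(\delta^{k+1})=\Omega(n^{-(k+1)/2})$. □
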